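# SIR waves as delayed logistic curves, and the limits of inference under unknown reporting delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early in an outbreak, SIR epidemics with the same growth rate are hard to tell apart. This article shows that an unknown reporting delay can make the ambiguity exact and permanent. We prove that, in the large-population limit, every deterministic SIR epidemic is a logistic curve convolved with a one-sided lag, whatever the distribution of the infectious period. A latent period destroys this property. Consequently, if reporting probabilities and real-valued delay laws are unrestricted, two such SIR epidemics can have identical expected reports at all times if and only if their growth rates agree. For distinct epidemics with exponential infectious periods, both delays must be random. In that model, starting from one case in a population of size $N$, delays of bounded mean can keep the total difference in expected daily counts bounded as $N\to\infty$. The representation also yields closed-form approximations that provably converge through and beyond the peak.

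**Keywords:** SIR model, reporting delay, identifiability, logistic curve, complete Bernstein function, hypothesis testing

## 1 Introduction

The Susceptible-Infectious-Recovered (SIR) model of Kermack and McKendrick [2] follows the susceptible, infectious and removed proportions of a closed population through
$$
\frac{ds}{dt}=-\beta si,\qquad \frac{di}{dt}=\beta si-\gamma i,\qquad \frac{dr}{dt}=\gamma i. \tag{1}
$$
When the reproductive number $R_0=\beta/\gamma$ exceeds one, a small outbreak initially grows at rate $\delta=\beta-\gamma$. Early data therefore say much about $\delta$ and little about where $\theta=(\beta,\gamma)$ lies on the line of slope one determined by $\delta$.

Melikechi et al. [1] quantified this difficulty by linearizing (1) and approximating the type II error of tests between points on that line. Their approximations are supported numerically up to about 80% of the peak time. Related accounts of early non-identifiability appear in [3, 4, 5]. In particular, Baek et al. [4] show that unbiased estimation of an effective population size $N$ requires order $N^{2/3}$ observations. These obstacles concern the first part of an outbreak. With enough of the curve, even the reported fraction can be recovered [6]. One known obstacle that persists is a rescaling of the susceptible pool against the reported fraction [7], but it leaves the shape of the infection curve unchanged.

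The observation model of [1] has a further ingredient. Cases, admissions and deaths are recorded after a random delay, whose law is assumed known and is then taken to be a point mass at zero. We ask what becomes of the line of slope one when this law is unknown. *Can delays make two different SIR epidemics look exactly alike from beginning to end, and if so, which pairs?* Delays leave the growth rate unchanged, so only pairs on a common line are candidates. It is less clear that any pair qualifies, since the curves have different shapes, are not available in closed form, and may only be convolved with positive, one-sided kernels.

We show that every such pair qualifies. The reason is a structural property of the model: an SIR curve is exactly a positive mixture of translates of one logistic curve. Logistic *approximations* to (1) are familiar [8, 9], and an exact logistic solution is known when the infectious period is constant (see [10], and [11, Ch. 7] for this model). The closest general result we know is due to Barbour and Reinert [12]. They write the susceptible curve as $\mathbb E\exp(-We^{\delta t})$, where $W$ is the limit of a branching process. In their language, we prove that for SIR models $W$ is a mixture of exponential variables with an atom at zero. To our knowledge, neither this property nor its consequences for delayed data have been noted before.

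Section 2 describes the model and Section 3 states the results. Proofs are in the appendices.

## 2 Statistical model

Let $c(t)$ be the proportion of a population of size $N$ infected by time $t$. Each infection is reported with probability $p\in(0,1]$, after a delay whose law $\pi$ is a probability measure on $[0,\infty)$. The expected number of reports on day $t$ is
$$
m_t=pN\big[(c*\pi)(t)-(c*\pi)(t-1)\big],\qquad (c*\pi)(t)=\int c(t-x)\,\pi(dx). \tag{2}
$$
Integer-valued delays give the discrete convolution in [1, Section 2]. We allow real-valued delays, and our constructions use them. The data $Y_t$ are independent with means $m_t$, and are either Gaussian with known variances $\sigma_t^2$, as in [1], or Poisson.

We consider two kinds of curve $c$. In a *finite population*, we solve (1) from $(s_0,i_0)=(1-1/N,1/N)$ and set $c(t)=s_0-s_t$ for $t\ge0$ and $c(t)=0$ for $t<0$.

In the *large-population limit*, the start of the epidemic recedes to $t=-\infty$. Let $A(a)\geq 0$ be the mean infectivity at time $a$ after infection. Assume that $A$ is bounded and that $1<R_0=\int_0^\infty A(a)\,da<\infty$. Define $\delta>0$ by $\int_0^\infty A(a)e^{-\delta a}da=1$. A *wave* is any translate of the continuous solution of
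$$
-\log\big(1-c(t)\big)=\int_0^\infty A(a)\,c(t-a)\,da,\qquad c(t)=e^{\delta t}+O(e^{2\delta t})\ \text{ as }t\to-\infty. \tag{3}
$$
This solution is well known [12, 13]. Its existence and uniqueness are recalled in Lemma 1. The final size $\zeta$ is the positive root of $1-\zeta=e^{-R_0\zeta}$.

An *SIR wave* has $A(a)=\beta\,\mathbb P(D>a)$ for a random infectious period $D>0$. It is *classical* if $D$ is exponential with rate $\gamma$. In that case $\delta=\beta-\gamma$, and (3) reduces to
$$
c'=F(c):=(1-c)\big(\beta c+\gamma\log(1-c)\big), \tag{4}
$$
which is (1) with $s=1-c$ and $s(-\infty)=1$.

## 3 Results

### 3.1 A logistic decomposition of SIR waves

Table 1 collects the notation.

| Notation | Description |
|---|---|
| $L(x)=1/(1+e^{-x})$ | Logistic function |
| $\zeta$, $G=c/\zeta$ | Final size, and distribution function of infection times |
| $X$, $\mu$, $\chi$ | Lag in Theorem 1, its law, and $\mathbb P(X=0)$ |
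| $\eta=\gamma-\beta(1-\zeta)$ | Late decay rate of a classical wave |
| $q$ | Proportion of the population eventually reported |

*Table 1. Notation.*

**Theorem 1.**

(a) *For every SIR wave there are $\tau\in\mathbb R$ and a random variable $X\ge0$ such that*
$$
c(t)=\zeta\,\mathbb E\,L\big(\delta(t-\tau-X)\big)\quad\text{for all }t\in\mathbb R,\qquad \chi:=\mathbb P(X=0)=\frac{\delta}{\beta\zeta}. \tag{5}
$$

(b) *The lag $X$ is identically zero if and only if the infectious period is constant.*

(c) *If $A(0+)=0$, as in an SEIR model, then the wave is not a positive mixture of translates of $L(\delta t)$. In particular, it is not proportional to a delayed SIR wave.*

The proof is in Appendix A. Part (a) splits the epidemic into one logistic curve of size $\delta/\beta$ and a mixture of later ones. For a classical wave, $\delta/\beta=1-1/R_0$. The leading logistic curve thus has exactly the size of the herd immunity threshold, and the later ones add up to the overshoot. Part (c) says that a reporting delay can never exactly imitate a latent period.

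The idea of the proof is easiest to see in the classical case, where
$$
s'=-\beta s(1-s)-\gamma s\log s .
$$
The first term alone generates real Möbius maps, and the second alone generates the power maps $s\mapsto s^{e^{-\gamma t}}$. Both kinds of map send the complex upper half-plane into itself. Bounded positive functions of $e^{\delta t}$ that have this property and vanish at zero are mixtures of logistic curves. Appendix A carries out this splitting argument for a general infectious period.

The next result controls the size of the lag.

**Proposition 1.** *For a classical wave, $\chi=\delta/(\delta+\eta)$, and $\chi$ increases strictly from $1/2$ to $1$ as $R_0$ increases from $1$ to $\infty$. Moreover,*
$$
\mathbb EX\le\frac1\delta\log\Big(1+\frac\delta\eta\Big),\qquad \mathbb Ee^{\lambda X}\le\frac{\eta+\lambda}{\eta-\lambda}\quad(0<\lambda<\eta). \tag{6}
$$

The proof is in Appendix B. In particular $0<\eta<\delta$, and $\eta$ decreases strictly in $R_0$ along each line of slope one.

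### 3.2 Identifiability under unknown delays

We say that a pair of delay laws $(\pi_0,\pi_1)$ *confounds* two waves if $G_0*\pi_0$ and $G_1*\pi_1$ agree up to a translation. The translation is immaterial, since a wave has no distinguished time origin. Once the curves are aligned, the reporting probabilities $p_j=q/\zeta_j$ give the same means (2) on every day, for any $q\le\min(\zeta_0,\zeta_1)$. The two distributions of the data are then identical.

**Theorem 2.**

(a) *Two SIR waves, with arbitrary infectious period laws, are confounded by some pair of delay laws if and only if $\delta_0=\delta_1$. In that case $(\pi_0,\pi_1)=(\mu_1,\mu_0)$ confounds them.*

*Suppose further that the waves are classical, have the same growth rate, and are distinct. Label them so that $\eta_0<\eta_1$.*

(b) *Neither member of a confounding pair is a point mass.*

(c) *Every confounding pair has $\int e^{\eta_0x}\pi_1(dx)=\infty$. Both laws in (a) have finite exponential moments of every order below $\eta_0$.*

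The proof is in Appendix C. By (a), the approximate ridge of [1] describes exactly which pairs can be confounded, with no restriction to early times. By (b), no classical wave is a delayed copy of a different one, although any two on the same line have a delayed copy in common. Part (c) gives the exact order of exponential moment that one must assume to rule out the confounding.

Theorem 2 lets the delays depend on the pair. The next result concerns the set of explanations for a single reported curve.

**Proposition 2.**

(a) *Let $c$ be any SIR wave, let $p$ and $\pi$ be arbitrary, and put $q=p\zeta$. Then $p\,c*\pi$ is also the reported curve of some SIR wave with reproductive number $R'$, for some infectious period law, reporting probability and delay law, if and only if*
$$
R'\ge -\log(1-q)/q .
$$

(b) *Let $I$ be a compact set of classical parameters with growth rate $\delta$, and put $\lambda=\min_I \eta(\delta-\eta)/(3\delta+\eta)>0$. Let $G_0$ be any SIR wave with this growth rate, and let $\pi_0$ be a gamma law with shape at least one and rate at most $\lambda$. Then for every $\theta_1\in I$ there is a delay law $\pi_1$ such that $(\pi_0,\pi_1)$ confounds the two waves.*

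The bound in (a) only says that the number infected is at least the number reported. When the period and delay laws are both unspecified, the complete curve reveals nothing more about $R_0$. Part (b) shows that the likelihood, maximized over the reporting parameters, can be exactly flat along a whole segment within the classical model. The delays it requires are long.

### 3.3 Hypothesis testing in a finite population

We return to the initial condition of [1] and test
$$
H_0:(\theta_0,p_0,\pi_0)\quad\text{vs.}\quad H_1:(\theta_1,p_1,\pi_1).
$$
Write $m_t^j$ for the means under $H_j$, and $\mathcal E_1,\mathcal E_2$ for the type I and type II error rates.

Some restriction on the delays is now needed. Any two epidemics can be confounded trivially by using the entire incidence curve of each as the delay law of the other, but those delays have means of order $\log N$. We require the means to stay bounded.

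**Theorem 3.** *Fix $\theta_j=(\beta_j,\gamma_j)$ with $\beta_j>\gamma_j>0$ for $j=0,1$, and fix $0<q<\min(\zeta_0,\zeta_1)$. Start both epidemics from $(1-1/N,1/N)$.*

(a) *Suppose $\delta_0=\delta_1=\delta$, and let*
$$
K>\frac{\beta_0}{\delta\zeta_0}+\frac{\beta_1}{\delta\zeta_1}+\frac{2|\beta_0\gamma_0-\beta_1\gamma_1|}{\delta^2}.
$$
*For all large $N$ there are reporting probabilities $p_j$ and delay laws $\pi_j$, depending on $N$ but with bounded means, such that each epidemic has $qN+O(1)$ expected reports and*
$$
\sum_{t=1}^\infty|m_t^0-m_t^1|\le Kq. \tag{7}
$$
*Consequently, for every observation horizon:*

- *for Gaussian data with standard deviations $\sigma_t\ge\sigma$ common to both hypotheses, every level-$\alpha$ test has $\mathcal E_2\ge1-\alpha-0.4\,Kq/\sigma$;*
- *for Poisson data, every test has $\mathcal E_1+\mathcal E_2\ge e^{-Kq}$.*

(b) *Suppose $\delta_0\neq\delta_1$. If the delays have bounded means and each epidemic has at least $(q-o(1))N$ expected reports, then the sum in (7) is at least $(2q-o(1))N$.*

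The proof is in Appendix D. In [1, Figure 1] the noise has $\sigma_t^2=100N$, and in Case 1 of that paper $\sigma_t$ is proportional to $N$. In both settings, part (a) gives $\mathcal E_2\ge 1-\alpha-o(1)$ even when the whole epidemic is observed.

### 3.4 Simple illustration: Implications of Theorem 3

Table 2 compares the running example of [1] with another point on its line of slope one.

| $(\beta,\gamma)$ | $R_0$ | $\zeta$ | $\eta$ | $\chi$ | Bound (6) on $\mathbb EX$ |
|---|---|---|---|---|---|
| $(0.21,\,0.07)$ | 3 | 0.940 | 0.0575 | 0.709 | 8.9 days |
| $(0.42,\,0.28)$ | 1.5 | 0.583 | 0.1048 | 0.572 | 6.1 days |

*Table 2. Two epidemics with $\delta=0.14$.*

Suppose that 5% of the population is eventually reported, so that $p_0\approx0.053$ and $p_1\approx0.086$. We may take $K=17.3$, which gives $Kq<0.87$. For large $N$, an epidemic infecting 94% of the population and one infecting 58% then have expected daily counts whose absolute differences, summed over all days, come to **less than one case**. By (6) and (12) below, the two delays have means under 7 and 22 days.

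### 3.5 Convergent corrections to the linearization

Melikechi et al. [1, Section 4] ask whether other approximate solutions can give better control than linearization. Barlow and Weinstein [14] give approximants whose convergence is demonstrated numerically, and Hobbs [15] gives a series that converges for all times on part of parameter space. Theorem 1 yields approximants that converge for every SIR wave.

Normalize the wave as in (3), and put $z=e^{\delta t}$ and $\kappa_n=\int_0^\infty A(a)e^{-n\delta a}da$. In the classical case $\kappa_n=\beta/(\gamma+n\delta)$. For small $z$,
$$
c=\sum_{n\ge1}(-1)^{n-1}b_nz^n,\qquad b_1=1,\qquad b_n=\frac1{n(1-\kappa_n)}\sum_{k=1}^{n-1}k\kappa_kb_kb_{n-k}. \tag{8}
$$
The first term is the linearization. The series has a finite radius of convergence, but its Padé approximants have no such limitation.

**Proposition 3.** *For an SIR wave, let $C_n$ be the $[n/n]$ Padé approximant of (8). Then $C_n(e^{\delta t})$ is a positive combination of at most $n$ logistic curves and converges to $c(t)$ uniformly on $\mathbb R$. For every $t$,*
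$$
0\le1-\frac{C_n(e^{\delta t})}{c(t)}\le4\left(\frac{\sqrt{1+y}-1}{\sqrt{1+y}+1}\right)^{2n},\qquad y=\frac\beta\delta e^{\delta t}.
$$

The proof, in Appendix E, is the classical argument for Stieltjes functions [16]. What is new is that it applies to SIR curves. Every solution of (1) with $\beta>\gamma>0$ and $s_0=1-i_0\in(0,1)$ is a rescaled piece of a classical wave (Appendix D), so these solutions are covered as well.

## 4 Discussion

An unknown delay changes the nature of the ambiguity studied in [1]. Waiting for the peak need not resolve it, because the same reported curve can come from very different epidemics. Outside information, such as linked onset and report dates or a serological survey, is then needed.

Our conclusions have three limitations. First, transmission is deterministic, and we make no claim about the information carried by demographic fluctuations. Second, the delay laws are unrestricted, and a parametric family need not contain a confounding pair. The atoms in our construction are not essential, however, since convolving both laws with the same smooth delay preserves the confounding. Third, Theorem 2 does not cover latent periods. Theorem 1(c) shows that its proof cannot extend directly, and we do not know whether any two SEIR waves with the same growth rate can be confounded.

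## Appendix A Proof of Theorem 1

Choose the unit of time so that $\delta=1$. This replaces $\beta$ by $\beta/\delta$. Put $C(z)=c(\log z)$ and $U=-\log(1-C)$. Then (3) reads $U=\mathcal TU$, where
$$
(\mathcal TV)(z)=\int_0^\infty A(a)\big(1-e^{-V(ze^{-a})}\big)\,da .
$$
Let $\|f\|=\sup_{z>0}|f(z)|/z^2$. Let $\mathcal X$ be the complete metric space of continuous $V:(0,\infty)\to[0,\infty)$ with $\|V-\mathrm{id}\|<\infty$. Solutions of (3) correspond exactly to fixed points of $\mathcal T$ in $\mathcal X$. Note that $\kappa_1=1$ and $\kappa_n<1$ for $n\ge2$.

Write $\mathbb H$ for the upper half-plane. A function $f:(0,\infty)\to[0,\infty)$ is a *complete Bernstein function* if it extends analytically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}f\ge0$ on $\mathbb H$. We use two facts from [17, Chapters 6 and 7]. The class is closed under pointwise limits on $(0,\infty)$. Its members are exactly the functions
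$$
f(z)=a_0+a_1z+\int_{(0,\infty)}\frac z{z+x}\,\nu(dx), \tag{9}
$$
where $a_0,a_1\ge0$ and $\nu$ is a positive measure integrating $1/(1+x)$. In particular, they are nondecreasing and concave.

**Lemma 1.** *The map $\mathcal T$ has a unique fixed point $U\in\mathcal X$. It extends analytically to a disc about zero, and (8) holds there.*

*Proof.* We have $\|\mathcal T\mathrm{id}-\mathrm{id}\|\le\kappa_2/2$ and $\|\mathcal TV-\mathcal T\tilde V\|\le\kappa_2\|V-\tilde V\|$. The contraction principle gives the first claim.

Put $M=6\kappa_2/(1-\kappa_2)$, and choose $r>0$ with $Mr\le1$ and $e^{2r}\le3$. Suppose $V$ is analytic on $|z|<r$ with $|V(z)-z|\le M|z|^2$. Then $|V(z)|\le2|z|$, so
$$
|1-e^{-V(z)}-z|\le|V(z)-z|+\tfrac12|V(z)|^2e^{|V(z)|}\le(M+6)|z|^2 .
$$
Hence $|\mathcal TV(z)-z|\le\kappa_2(M+6)|z|^2=M|z|^2$. The iterates $\mathcal T^n\mathrm{id}$ are therefore analytic and uniformly bounded on the disc. They converge to $U$ on $(0,r)$, so Vitali's theorem gives the extension.

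Set $\Gamma(x)=-C(-x)=\sum b_nx^n$ and $v(x)=-U(-x)$. The fixed point equation gives
$$
v(x)=\sum_{n\ge1}\kappa_nb_nx^n,\qquad \Gamma=e^v-1. \tag{10}
$$
Comparing coefficients in $\Gamma'=(1+\Gamma)v'$ yields (8). ∎

**Lemma 2.** *If $A(a)=\beta\,\mathbb P(D>a)$, then $C$ is a complete Bernstein function.*

*Proof.* *Step 1: a discrete equation.* For small $h>0$, put $w_k=\mathbb P(D>kh)$. Then $1\ge w_1\ge w_2\ge\cdots\ge 0$, $w_1>0$ and $\sum w_k<\infty$. Define
$$
\varepsilon=\Big(\sum_{k\ge1}w_ke^{-kh}\Big)^{-1},\qquad g(u)=\log\big(1+\varepsilon(1-e^{-u})\big),\qquad (\mathcal T_hV)(z)=\sum_{k\ge1}w_k\,g\big(V(ze^{-kh})\big).
$$
As $h\to0$, convergence of Riemann sums gives $\varepsilon/h\to\beta$ and $\varepsilon\sum w_ke^{-2kh}\to\kappa_2$.

On $[0,\infty)$ we have $0<g'\le\varepsilon$ and $|g(u)-\varepsilon u|\le\varepsilon(1+\varepsilon)u^2/2$. Thus $\mathcal T_h$ is a contraction of $\mathcal X$ with constant $\varepsilon\sum w_ke^{-2kh}$, and $\|\mathcal T_h\mathrm{id}-\mathrm{id}\|\le(1+\varepsilon)/2$. Its fixed point $U_h$ satisfies $\|U_h-\mathrm{id}\|\le M'$, with $M'$ independent of small $h$.

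*Step 2: an invariant strip.* Let $\Sigma=\{0<\operatorname{Im}u<\pi\}$, and use principal logarithms. We claim that
$$
u\in\Sigma\quad\Longrightarrow\quad g(u)\in\Sigma\ \text{ and }\ u+g(u)\in\Sigma. \tag{11}
$$
Indeed, $1-e^{-u}\in\mathbb H$, which gives $g(u)\in\Sigma$. Then $0<\operatorname{Im}(u+g(u))<2\pi$, while $e^{u+g(u)}=(1+\varepsilon)e^u-\varepsilon\in\mathbb H$. This proves (11).

Put $B=\varepsilon/(1-e^{-h})$. Define functions $g_n$ for $n\le0$, and then $V_n$ and $g_n$ for $n\ge1$, by
$$
g_n(z)=\log(1+Bz)-\log(1+Be^{-h}z)\qquad(n\le0),
$$
$$
V_n(z)=\sum_{k\ge1}w_k\,g_{n-k}(ze^{-kh}),\qquad g_n=g\circ V_n\qquad(n\ge1).
$$
We show by induction that $V_n$ is analytic on $\mathbb C\setminus(-\infty,0]$, is positive on $(0,\infty)$, and maps $\mathbb H$ into $\Sigma$.

These properties of $V_n$ imply that $1+\varepsilon(1-e^{-V_n})$ avoids $(-\infty,0]$. So $g_n$ is analytic on the slit plane and positive on $(0,\infty)$, with $\operatorname{Im}g_n>0$ on $\mathbb H$. The same holds for $g_n$ with $n\le0$, because $\arg(1+xz)$ increases with $x>0$ when $z\in\mathbb H$. Each series converges locally uniformly, since its $k$th term is $O(e^{-kh})$. It remains to bound $\operatorname{Im}V_n$.

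Let $z\in\mathbb H$. By telescoping,
$$
0<\operatorname{Im}V_1(z)\le\sum_{k\ge1}\operatorname{Im}g_0(ze^{-kh})=\arg(1+Be^{-h}z)<\pi .
$$
For the induction step, write
$$
V_{n+1}(e^hz)=w_1g_n(z)+\sum_{k\ge1}w_{k+1}\,g_{n-k}(ze^{-kh}).
$$
Every $g$-term has positive imaginary part. Since $0<w_1\le1$ and $w_{k+1}\le w_k$, (11) gives
$$
0<\operatorname{Im}V_{n+1}(e^hz)\le\operatorname{Im}\big[g(V_n(z))+V_n(z)\big]<\pi .
$$
This completes the induction. Hence both $V_n$ and $1-e^{-V_n}$ are complete Bernstein functions.

*Step 3: the limit $n\to\infty$.* Put $d_n=\|g_n-g\circ U_h\|$. For $n\le0$ we have $d_n=d_0<\infty$, because both functions are bounded and equal $\varepsilon z+O(z^2)$ near zero. For $n\ge1$,
$$
d_n\le\varepsilon\|V_n-U_h\|\le\varepsilon\sum_{k\ge1}w_ke^{-2kh}d_{n-k}.
$$
Since $\varepsilon\sum w_ke^{-kh}=1$, induction gives $d_n\le d_0e^{-nh}$ and $\varepsilon\|V_n-U_h\|\le d_0e^{-nh}$. So $V_n\to U_h$ pointwise, and both $U_h$ and $1-e^{-U_h}$ are complete Bernstein functions.

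*Step 4: the limit $h\to0$.* Each $U_h$ is nondecreasing and concave, with $U_h(z)\sim z$ at zero, so it is 1-Lipschitz. Along a subsequence, $U_h$ converges locally uniformly to some $\tilde U$ with $\|\tilde U-\mathrm{id}\|\le M'$. With $a_h=h\lceil a/h\rceil$,
$$
U_h(z)=\frac\varepsilon h\int_0^\infty\mathbb P(D>a_h)\,\varepsilon^{-1}g\big(U_h(ze^{-a_h})\big)\,da .
$$
The integrand is at most $ze^{-a}$, and $\varepsilon^{-1}g(u)\to1-e^{-u}$ uniformly on $u\ge0$. Dominated convergence gives $\tilde U=\mathcal T\tilde U$, so $\tilde U=U$ by Lemma 1. Thus $C=1-e^{-U}$ is a pointwise limit of complete Bernstein functions. ∎

**Lemma 3.** *Suppose that $A(0+)$ exists and that $C(z)=\int z(z+x)^{-1}\nu(dx)$ for a finite positive measure $\nu$ on $(0,\infty)$. Then $\rho=\inf\operatorname{supp}\nu$ is positive, and*
$$
A(0+)\,\nu(\{\rho\})=1.
$$

*Proof.* Differentiating $C$ and letting $z\downarrow0$ gives $b_n=\int x^{-n}\nu(dx)$, by monotone convergence. So $\rho$ is the radius of convergence of $\Gamma$, which is positive by Lemma 1. On $[0,\rho)$, (10) holds and $\Gamma(x)=\int x(y-x)^{-1}\nu(dy)$.

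We first show that $\Gamma(\rho-)=\infty$. Suppose not. Put $f(t)=v(\rho e^t)$ for $t<0$, and let $\bar A=\sup A$. Since $n\kappa_n\le\bar A$, (10) gives
$$
0\le f^{(k+1)}\le\bar A\,(e^f-1)^{(k)}\qquad(k\ge0).
$$
Let $\phi$ solve $\phi'=\bar A(e^\phi-1)$ with $\phi(0)=f(0-)<\infty$. It is analytic near zero. For $k\geq1$, $(e^f)^{(k)}$ is $e^f$ times a polynomial in $f',\dots,f^{(k)}$ with nonnegative coefficients. Induction therefore gives $f^{(k)}(0-)\le\phi^{(k)}(0)$ for all $k$. For small $t>0$, rearranging nonnegative terms yields
$$
\sum_n\kappa_nb_n(\rho e^t)^n=\sum_kf^{(k)}(0-)\frac{t^k}{k!}\le\phi(t)<\infty .
$$
So $v$ has radius of convergence greater than $\rho$, and hence so does $\Gamma=e^v-1$. This is a contradiction.

Next, $n\kappa_n=\int_0^\infty A(a/n)e^{-a}da\to A(0+)$. Since $b_n\ge0$ and $\Gamma(\rho-)=\infty$, it follows from (10) that $xv'(x)/\Gamma(x)\to A(0+)$ as $x\uparrow\rho$. The function $Q=e^{-v}=1/(1+\Gamma)$ thus satisfies $Q\to0$ and $-xQ'\to A(0+)$. Therefore
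$$
\frac{Q(x)}{\rho-x}\to\frac{A(0+)}\rho .
$$
By dominated convergence, $(\rho-x)\Gamma(x)\to\rho\,\nu(\{\rho\})$. Multiplying these two limits and using $Q\Gamma\to1$ proves the lemma. ∎

*Proof of Theorem 1.* (a) By Lemma 2, $C$ has the form (9). Since $C(0+)=0$ and $C\le1$, we have $a_0=a_1=0$, and $\nu$ has total mass $C(\infty)>0$. Letting $t\to\infty$ in (3) shows that this mass is $\zeta$. Now $e^t/(e^t+x)=L(t-\log x)$. Take $\tau=\log\rho$, and let $X$ have the law of $\log(x/\rho)$ under $\nu/\zeta$. Lemma 3, with $A(0+)=\beta$, gives (5).

(b) In the original time unit, the definition of $\delta$ reads $\delta/\beta=1-\mathbb Ee^{-\delta D}$. By Jensen's inequality this is at most $1-e^{-R_0\delta/\beta}$, with equality exactly when $D$ is constant. Equality holds if and only if $\delta/\beta=\zeta$, that is, $\chi=1$.

(c) A mixing measure would be finite because $c\le1$, so Lemma 3 rules it out. For the last statement, consider any wave with $c(t)\sim ke^{\delta t}$ at $-\infty$. Since $e^{-\delta t}c(t)$ is bounded, dominated convergence gives
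$$
(c*\pi)(t)\sim ke^{\delta t}\int e^{-\delta x}\pi(dx)\qquad(t\to-\infty).
$$
So delays preserve the growth rate. A delayed SIR wave proportional to the given wave would therefore have the same $\delta$. By (a), it would be a positive mixture of translates of $L(\delta t)$, which is impossible. ∎

## Appendix B Proof of Proposition 1

From (4), $F'(0)=\delta$ and $F'(\zeta)=-\eta$. Since $\delta+\eta=\beta\zeta$, (5) gives $\chi=\delta/(\delta+\eta)$.

Put $u=R_0\zeta$. Then $\zeta=1-e^{-u}$, and $R_0=u/(1-e^{-u})$ increases strictly from $1$ to $\infty$ with $u\in(0,\infty)$. Moreover,
$$
\chi=\frac{1-1/R_0}{\zeta}=\frac1{1-e^{-u}}-\frac1u .
$$
This is the mean of the density proportional to $e^{ux}$ on $[0,1]$. It therefore increases strictly from $1/2$ to $1$.

Next, $F''''(c)=2\gamma/(1-c)^3>0$. So on $[0,\zeta]$, $F$ lies above its cubic Hermite interpolant at the nodes $0,0,\zeta,\zeta$. This gives
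$$
G'\ge G(1-G)\big[\delta(1-G)+\eta G\big].
$$
Define
$$
\psi(y)=G^{-1}(y)-\tau-\frac1\delta\log\frac y{1-y}\qquad(0<y<1).
$$
By (5), $G(t)\sim e^{\delta(t-\tau)}\mathbb Ee^{-\delta X}$ as $t\to-\infty$, and $\mathbb Ee^{-\delta X}\ge\chi$. Hence
$$
\psi(0+)\le\frac1\delta\log\frac1\chi,\qquad \psi'(y)\le\frac{\delta-\eta}{\delta(1-y)[\delta(1-y)+\eta y]} .
$$
By (5), $G$ is the distribution function of $\tau+X+Z/\delta$, where $Z$ is an independent standard logistic variable. Since $\mathbb EZ=0$,
$$
\mathbb EX=\int_0^1\psi(y)\,dy\le\frac1\delta\log\frac1\chi+\int_0^1\frac{(\delta-\eta)\,dy}{\delta[\delta(1-y)+\eta y]}=\frac1\delta\log\frac{\delta+\eta}\eta .
$$

Using $\delta(1-y)+\eta y\ge\eta$ in the bound on $\psi'$ gives
$$
G^{-1}(y)-\tau\le\frac1\delta\log\frac y\chi-\frac1\eta\log(1-y).
$$
For $0<\lambda<\eta$, Jensen's inequality applied to $Z$ then yields
$$
\mathbb Ee^{\lambda X}\le\int_0^1e^{\lambda(G^{-1}(y)-\tau)}dy\le\frac{\chi^{-\lambda/\delta}}{1-\lambda/\eta}.
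$$
Finally, $\chi^{-\lambda/\delta}\le2^{\lambda/\eta}\le1+\lambda/\eta$, which proves (6). ∎

## Appendix C Proofs of Theorem 2 and Proposition 2

Translate each SIR wave so that $\tau=0$, and write $L_\delta(t)=L(\delta t)$. Then (5) reads $G=L_\delta*\mu$.

*Proof of Theorem 2.* (a) Delays preserve the growth rate, as shown at the end of Appendix A, so $\delta_0=\delta_1$ is necessary. If it holds, then
$$
G_0*\mu_1=L_\delta*\mu_0*\mu_1=G_1*\mu_0 .
$$

For (b) and (c), note that $\zeta$ is a simple zero of $F$ with $F'(\zeta)=-\eta$. Thus $1-G(t)$ is asymptotic to a positive multiple of $e^{-\eta t}$. For $\lambda>0$, it follows that $\int e^{\lambda t}\,dG(t)$ is finite if and only if $\lambda<\eta$.

(c) The law $G_0*\pi_0$ has an infinite exponential moment of order $\eta_0$, while that of $G_1$ is finite. So the moment of $\pi_1$ must be infinite. The second assertion follows from (6).

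(b) By (c), $\pi_1$ is not a point mass. Suppose that $\pi_0$ is. The characteristic function of the logistic law has no zeros, so $\mu_0$ is a translate of $\mu_1*\pi_1$. Since $\chi_1>1/2$, the largest atom of $\mu_1$ has mass $\chi_1$. Every atom of $\mu_1*\pi_1$ therefore has mass at most $\chi_1$. But $\mu_0$ has an atom of mass
$$
\chi_0=\frac{\delta}{\delta+\eta_0}>\frac{\delta}{\delta+\eta_1}=\chi_1,
$$
which is a contradiction. ∎

*Proof of Proposition 2.* (a) Let $\zeta'$ be the final size for $R'>1$. The stated inequality is equivalent to $\zeta'\ge q$, which is necessary because reporting probabilities are at most one.

Conversely, suppose $\zeta'\ge q$. Take $\beta'=\delta/\zeta'$ and the constant infectious period $D'=R'/\beta'$. Then $\beta'(1-e^{-\delta D'})=\delta$, so the growth rate is $\delta$. By Theorem 1(b), this wave is $\zeta'L_\delta$. With reporting probability $q/\zeta'$ and delay law $\mu*\pi$, its reported curve is $qL_\delta*\mu*\pi=p\,c*\pi$.

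(b) Fix $\theta_1\in I$, and let $\iota$ be the unit mass at zero. Write $\mu_1=\chi_1(\iota+k)$, where $k$ is a positive measure on $(0,\infty)$ of mass $(1-\chi_1)/\chi_1<1$. By (6) and the choice of $\lambda$,
$$
\mathbb Ee^{\lambda X_1}\le\frac{\eta_1+\lambda}{\eta_1-\lambda}\le\frac{2\delta}{\delta+\eta_1}=2\chi_1 .
$$
Hence $\int e^{\lambda x}k(dx)\le1$.

The density $f$ of $\pi_0$ satisfies $f(t-x)\le e^{\lambda x}f(t)$ for $0<x<t$. Therefore $\pi_0*k\le\pi_0$, and
$$
\tilde\pi=\chi_1^{-1}(\pi_0-\pi_0*k)*\sum_{n\ge0}k^{*2n}
$$
is a finite positive measure on $[0,\infty)$. It satisfies $\mu_1*\tilde\pi=\pi_0$, so it has mass one. Taking $\pi_1=\mu_0*\tilde\pi$ gives $G_1*\pi_1=L_\delta*\mu_0*\pi_0=G_0*\pi_0$. ∎

## Appendix D Proof of Theorem 3

*Reduction to a wave.* Along a solution of (1) with $s_0+i_0=1$,
$$
i=1-s+\frac\gamma\beta\log\frac s{s_0}.
$$
The right side is concave in $s$ and positive at $s=1$, so it has a unique zero $\bar s>1$. Then $i=\bar s-s+(\gamma/\beta)\log(s/\bar s)$. It follows that $1-s_t/\bar s$ solves (4) with parameters $(\beta\bar s,\gamma)$. It is thus the restriction to $t\ge0$ of a classical wave $c^N$ with those parameters. We mark the quantities attached to this wave by a superscript $N$.

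For $s_0=1-1/N$, the implicit function theorem gives $\bar s=1+\gamma/(\delta N)+O(N^{-2})$. Therefore
$$
\delta^N=\delta+\frac{\beta\gamma}{\delta N}+O(N^{-2}),\qquad c^N(0)\sim\frac\beta{\delta N},\qquad(\zeta^N,\eta^N,\chi^N)\to(\zeta,\eta,\chi).
$$
By (5), $c^N(0)/\zeta^N$ lies between $\chi^NL(-\delta^N\tau^N)$ and $L(-\delta^N\tau^N)$. Hence $\tau^N=O(\log N)$, and
$$
\chi\,\frac{\delta\zeta}\beta-o(1)\le\frac{e^{\delta\tau^N}}N\le\frac{\delta\zeta}\beta+o(1). \tag{12}
$$
In particular, $\tau^N=\delta^{-1}\log N+O(1)$. By (6), $\mathbb EX^N$ is bounded.

*Part (a).* Put $\tau^*=\max(\tau_0^N,\tau_1^N)$. Choose
$$
p_j=\frac q{\bar s_j\zeta_j^N},\qquad \pi_j=\text{the law of }X_{1-j}^N+\tau^*-\tau_j^N .
$$
For large $N$ we have $p_j<1$. The means of the $\pi_j$ are bounded by (6) and (12).

Under $H_j$, the expected reports form the measure $qN\,(\mathbf 1_{t>0}\,dG_j^N)*\pi_j$. Removing the indicator adds total mass
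$$
qN\,G_j^N(0)\to\frac{q\beta_j}{\delta\zeta_j}.
$$
The resulting measure is $qN$ times the law of $\tau^*+X_0^N+X_1^N+Z/\delta_j^N$, where the summands are independent and $Z$ is standard logistic. In particular, the expected number of reports is $qN+O(1)$.

Let $\ell_d$ be the density of $Z/d$. Then $\partial\ell_d/\partial\log d=\ell_d+t\ell_d'$. This has $L^1$ norm at most $2$, because $\int|t\ell_d'|\,dt=-\int t\ell_d'\,dt=1$. The two completed measures therefore differ in total variation norm by at most
$$
2qN\left|\log\frac{\delta_0^N}{\delta_1^N}\right|\to\frac{2q\,|\beta_0\gamma_0-\beta_1\gamma_1|}{\delta^2}.
$$
The sum in (7) is at most the total variation norm of the difference of the two report measures. Adding the three contributions proves (7).

For Gaussian data, the Neyman–Pearson lemma gives (see [1, Appendix D])
$$
\mathcal E_2\ge1-\Phi\big(\Phi^{-1}(\alpha)+\sqrt V\big),\qquad V=\sum_t\frac{(m_t^0-m_t^1)^2}{\sigma_t^2}\le\Big(\frac{Kq}\sigma\Big)^2,
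$$
where $\Phi$ is the standard normal distribution function. The stated bound follows from $\Phi'<0.4$.

For Poisson data, write the two counts on day $t$ as a shared Poisson variable with mean $\min(m_t^0,m_t^1)$, plus an independent Poisson variable with mean $|m_t^0-m_t^1|$ added to one of them. By (7), the two series coincide with probability at least $e^{-Kq}$. On that event any test errs under one of the hypotheses, so $\mathcal E_1+\mathcal E_2\ge e^{-Kq}$.

*Part (b).* By (5), (6), (12) and Markov's inequality, a fraction $1-o(1)$ of the expected reports under $H_j$ falls within $\sqrt{\log N}$ days of $\delta_j^{-1}\log N$. For large $N$ the two windows are disjoint. Summing $|m_t^0-m_t^1|$ over them gives at least $(2q-o(1))N$. ∎

## Appendix E Proof of Proposition 3

By Appendix A, with $z=e^{\delta t}$ and the substitution $\xi=1/x$,
$$
c(t)=C(z)=z\int\frac{\omega(d\xi)}{1+z\xi},
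$$
where $\omega$ is a positive measure on $(0,1/\rho]$ of mass $b_1=1$. Its atom at $1/\rho$ has mass $\delta/(\beta\rho)$, so $1/\rho\le\beta/\delta$.

If $\omega$ is supported on at most $n$ points, then $C_n=C$. Otherwise, let $\omega_n$ be its $n$-point Gaussian quadrature rule. This rule has positive weights, has nodes in $(0,\beta/\delta]$, and is exact for polynomials of degree below $2n$. The function $z\int(1+z\xi)^{-1}\omega_n(d\xi)$ is rational of type $(n,n)$ and matches (8) through order $z^{2n}$. It is therefore $C_n$, which is thus a positive combination of $n$ logistic curves. The $2n$th derivative of $\xi\mapsto1/(1+z\xi)$ is positive, so the quadrature error formula gives $C_n\le C$.

Let $T_{2n}$ be the Chebyshev polynomial of degree $2n$. With $y=\beta z/\delta$, put
$$
P(\xi)=\frac{T_{2n}(1-2\delta\xi/\beta)}{T_{2n}(1+2/y)} .
$$
Since $P(-1/z)=1$, the function $(1-P(\xi))/(1+z\xi)$ is a polynomial of degree $2n-1$, which the rule integrates exactly. Hence
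$$
C-C_n=z\int\frac{P(\xi)}{1+z\xi}\,(\omega-\omega_n)(d\xi)\le\frac{C+C_n}{T_{2n}(1+2/y)}\le\frac{2C}{T_{2n}(1+2/y)} .
$$
The stated bound follows from
$$
T_{2n}(1+2/y)\ge\frac12\left(\frac{\sqrt{1+y}+1}{\sqrt{1+y}-1}\right)^{2n}.
$$
This gives uniform convergence on each interval $0<z\le z_1$. For $z\ge z_1$, monotonicity gives $0\le C(z)-C_n(z)\le\zeta-C_n(z_1)$. Letting $n\to\infty$ and then $z_1\to\infty$ proves uniform convergence on the whole time axis. ∎
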